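# Sub-Optimal Local Minima Exist for Wide Sigmoid and Tanh Networks with All Non-Trivial Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is there any choice of labels for which a wide sigmoid network has no sub-optimal local minimum? The known counter-examples for such networks use labels built for the purpose, which leaves room for a positive theory of structured labels.

We show that on large random samples no such theory is possible. Draw $N$ inputs from a Gaussian, or from another light-tailed density, in any fixed dimension $d\ge2$. With probability tending to one, the following holds simultaneously for **every** non-zero label vector and **every** width above a constant $m_0(d)$: the quadratic loss of a 1-hidden-layer sigmoid or tanh network has a sub-optimal local minimum. Its loss is at least a fixed fraction of the loss of the zero network. With an output bias, the same holds for every non-constant label vector. The proof finds a small configuration of inputs that forces the residual into one fixed pattern, whatever the labels are.

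## 1 Introduction

Which part of a learning problem is responsible for its bad local minima? Yu and Chen [2] claimed that a 1-hidden-layer sigmoid network has none once it has as many neurons as samples. Ding, Li and Sun [1] disproved this claim. They also showed that the failure survives a small perturbation of the labels.

**Theorem A** ([1], Theorem 3). *Take a 1-hidden-layer sigmoid network with scalar input and output, $N\ge6$ samples and at least $N$ neurons. For almost every input set, the labels that admit a sub-optimal local minimum have positive measure.*

Their construction first chooses the weights and then solves for labels that make these weights a local minimum. One may therefore suspect that the labels are to blame. The landscape could still be benign for labels that come from a smooth function, from two separable classes, or from a single teacher neuron. This suggests reversing the quantifier in Theorem A:

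> Given the inputs, is there **even one** non-trivial label vector for which a wide sigmoid network has no sub-optimal local minimum?

We prove that for a large random sample in dimension at least two, there is none.

### 1.1 Our Contributions

- We determine the good labels exactly. With high probability over the inputs, the only label vector without a sub-optimal local minimum is zero (or a constant, if there is an output bias). The labels may be chosen after the inputs are seen.
- The result covers every width $m\ge m_0(d)$, from a constant number of neurons to arbitrary over-parameterization. The local minima retain a constant fraction of the trivial loss.
- We give a way to construct local minima that does not solve for the labels. The geometry of the inputs determines the shape of the residual on a few samples, and the labels only set its scale.

### 1.2 Discussions

**Assumptions on the labels cannot help.** The survey [3] leaves open whether picking the labels, for example by label smoothing, can remove sub-optimal local minima. In our setting no smoothing, noise or re-encoding of the labels can do so, unless it makes them trivial.

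**Limitations.** We treat one hidden layer and one output. The required sample size is very large, and our local minima have large first-layer weights. We do not claim that a standard initialization reaches them. The conclusion holds with high probability over the inputs, rather than for almost every input set. The case $d=1$ remains open.

### 1.3 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for an all-one vector, and $s_I$ for the restriction of a vector $s$ to an index set $I$. A local minimum is *sub-optimal* if some weight configuration of the same network has smaller loss.

Sections 2 and 3 contain related works and the model. Section 4 states the results, Section 5 outlines the proof, and Section 6 carries it out. Three lemmas are proved in the appendices.

## 2 Related Works

### 2.1 Examples of Sub-optimal Local Minima

**Smooth activations.** Yun, Sra and Jadbabaie [4] gave examples with two neurons and a fixed data set. Petzka and Sminchisescu [5] treated arbitrarily wide sigmoid networks on constructed data. The closest work is [1], which allows generic inputs but selects the labels.

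**Activations with an affine segment.** For ReLU and similar activations, sub-optimal local minima exist for all labels that an affine function cannot fit [4, 1, 6]. Christof and Kowalczyk [7] proved a very general version. Near suitable weights, the outputs of such a network fill a proper linear subspace, so projecting any label vector onto it gives a local minimum. This mechanism is unavailable for the sigmoid: on distinct inputs, the neurons in any open set of weights span $\mathbb R^N$.

| Reference | Activation | Width | Inputs | Labels |
|---|---|---|---|---|
| [5] | sigmoid | arbitrarily large | constructed | constructed |
| [1], Thm 1 | smooth, non-linear | $\ge2$ | generic | selected |
| [1], Thm 3 | sigmoid | $\ge N$ | generic, $d=1$ | positive measure |
| [7] | has an affine segment | $\ge2$ | any | all non-affine |
| Theorem 1 | sigmoid, tanh | $\ge m_0(d)$ | random, $d\ge2$ | **all non-trivial** |

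### 2.2 Other Related Works

Wide networks have no sub-optimal basins or spurious valleys under mild conditions [8, 9]. This is consistent with our result, since our local minima need not be strict.

We borrow several ideas. Neuron splitting is due to Fukumizu and Amari [10]. Its effect is governed by the correlation between the residual and a single neuron, which is central in [1, 5] and is studied through the "inner Hessian" in [11]. Auer, Herbster and Warmuth [12] used saturation to create local minima. Viewing wide networks as a convex model follows Bengio et al. [13].

## 3 Network Model

The inputs are $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$ and the label vector is $y\in\mathbb R^N$. Let $\sigma(z)=1/(1+e^{-z})$. We identify the input weights and bias of a hidden neuron with an affine function $\theta$ on $\mathbb R^d$, and put
$$f(\theta)=\big(\sigma(\theta(x^{(n)}))\big)_{n=1}^N .$$
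A network of width $m$ has output and loss
$$t=\sum_{l=1}^m v_l f(\theta_l)+\beta\mathbf 1,\qquad E=\|t-y\|^2 .$$
Write $W=\sum_l v_l$ and $V=\sum_l|v_l|$. We treat three models together by requiring $(W,\beta)$ to lie in a subspace $\mathcal L\subseteq\mathbb R^2$.

- **Sigmoid**, the model of Theorem A: $\beta=0$.
- **Tanh**: $\beta=-W/2$. Since $\tanh z=2\sigma(2z)-1$, this is a tanh network with rescaled parameters.
- **Either activation with an output bias**: $\beta$ is a free parameter.

In the third model, adding a constant to $y$ only translates $\beta$, so there we always center $y$ to have mean zero. With this convention, we call $y$ *trivial* if $y=0$.

## 4 Main Theorem and Discussions

**Assumption 1.** *We have $d\ge2$, and the inputs are drawn independently from a density $\pi$ such that*

*(a) $\pi(x)\le Ce^{-c\|x\|}$ for some $C,c>0$;*

*(b) $\pi$ is bounded below by a positive constant on some ball.*

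This covers non-degenerate Gaussians, their finite mixtures, and the uniform distribution on any bounded open set.

**Theorem 1.** *Under Assumption 1 there are $m_0=m_0(d)$ and $c_0=c_0(\pi)>0$ such that, with probability tending to one as $N\to\infty$, the inputs have the following property. In each of the three models, for every non-trivial $y\in\mathbb R^N$ and every $m\ge m_0$, the loss has a sub-optimal local minimum $\Theta$ with*
$$E(\Theta)\ge c_0\|y\|^2 .$$

In particular, the theorem applies to labels produced by a single neuron, where the optimal loss is zero at every width.

Trivial labels must be excluded. If $y=0$, multiplying $(v,\beta)$ by $1-\epsilon$ multiplies the loss by $(1-\epsilon)^2$, so every local minimum has zero loss. This gives a complete characterization.

**Corollary 1.** *On the event of Theorem 1, and for $m\ge m_0$, every local minimum is global if and only if $y$ is trivial.*

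A local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow [14]. Trajectories that start near $\Theta$ therefore stay in a neighborhood on which $E\ge E(\Theta)$.

**Corollary 2.** *On the same event, for every non-trivial $y$ and $m\ge m_0$, there is a non-empty open set of initializations from which gradient flow keeps $E\ge E(\Theta)\ge c_0\|y\|^2$ for all time.*

## 5 Proof Overview

Let $s=t-y$ be the residual and $\varphi(\theta)=\langle s,f(\theta)\rangle$. We confine the neurons with positive output weight to three closed balls, and those with negative output weight to three others. We then minimize $E$ under this constraint. The minimizer is a true local minimum if no neuron lies on a boundary. For this, $\varphi$ must have a well in each positive ball and a peak in each negative ball. In [1], such a shape is obtained by choosing $y$.

We obtain it from the inputs. Place three tiny clusters of samples at the corners of a triangle. The neurons in the $i$-th pair of balls make their transition along the side from cluster $i$ to cluster $i+1$. They act as smooth functions on cluster $i$, and as sharp thresholds on cluster $i+1$.

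Optimality then bounds the partial sums of the residual on cluster $i+1$ in terms of the residual on cluster $i$. Around the triangle, these three inequalities are so nearly tight that the residual must be close to a multiple of $(1,-1,1,\dots,1)$ on each cluster. The clusters are designed so that this pattern produces the wells and peaks.

The multiple must also be large enough to dominate the effect of all other samples. We ensure this by including a sample of largest $|y_n|$ in the configuration. When $d\ge2$, many thin slabs pass through each sample, and with high probability one of them contains an affine copy of the configuration and nothing else. This holds for all samples at once, which makes the result uniform in $y$.

## 6 Proof of Theorem 1

### 6.1 Preliminaries

**One cluster.** Write points of $\mathbb R^d$ as $q=(z,\lambda,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Identify the affine function
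$$\xi(q)=\tau z+\zeta+\kappa\lambda+\langle\nu,\omega\rangle$$
with its coefficient vector, and let $\xi_+(q)=\sqrt2\,z$ and $\xi_-(q)=z$. Given points $q_1,\dots,q_p$ and $s\in\mathbb R^p$, define
$$\psi_s(\xi)=\sum_{k=1}^p s_k\sigma(\xi(q_k)),\qquad S_j(s)=\sum_{k>j}s_k\quad(0\le j\le p).$$
Let $\gamma_k=\sigma(\xi_+(q_k))-\sigma(\xi_-(q_k))$, with $\gamma_0=\gamma_{p+1}=0$. For odd $p$, let $\rho=(1,-1,\dots,-1,1)\in\mathbb R^p$. Then $S_j(\rho)$ equals $1$ for even $j$ and $0$ for odd $j$.

**Lemma 1.** *There are an odd $p$, closed balls $B_\pm$ centered at $\xi_\pm$ with radius less than $1/2$, and constants $c_1,C_1>0$ with the following property. For every sufficiently small $\mu>0$, with $\eta=\mu^{3/2}$, there are points $q_k=(z_k,\lambda_k,\omega_k)$ with $\lambda_1<\dots<\lambda_p$ such that*

*(a) $(-1)^j(\gamma_{j+1}-\gamma_j)\ge\mu$ for $0\le j\le p$, and $\langle\gamma,\rho\rangle=1+\eta$;*

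*(b) $\pm(\psi_\rho(\xi)-\psi_\rho(\xi_\pm))$ is at least $-C_1\mu^2$ on $B_\pm$, and at least $c_1$ on $\partial B_\pm$.*

**Three clusters.** Let $G$ be a set of $3p+2$ indices, consisting of three ordered clusters of size $p$, a *center* $\circ$ and a *mark* $*$. Cluster numbers are taken modulo 3. For $s=(s^1,s^2,s^3,s_\circ,s_*)\in\mathbb R^G$, define
$$a_1(s)=S_0(s^3)+s_\circ+s_*,\qquad a_2(s)=0,\qquad a_3(s)=s_*,$$
and
$$L_i^+(s)=\psi_{s^i}(\xi_+)+\min_jS_j(s^{i+1})+a_i(s),$$
$$L_i^-(s)=\psi_{s^i}(\xi_-)+\max_jS_j(s^{i+1})+a_i(s).$$
The pattern we will force is $r=(\rho,\rho,\rho,-1,0)$. It satisfies $a_i(r)=0$ for all $i$.

**Lemma 2.** *One can fix $\mu$ with $C_1\mu^2\le\eta/4$, and then $\epsilon_0>0$, so that the following holds. If $s\in\mathbb R^G$ is non-zero and*
$$\min_iL_i^+(s)-\max_iL_i^-(s)\ge-\epsilon_0\|s\|_\infty,$$
*then*

*(a) $\pm(\psi_{s^i}(\xi)-\psi_{s^i}(\xi_\pm))\ge\epsilon_0\|s\|_\infty$ for all $i$ and all $\xi\in\partial B_\pm$;*

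*(b) $s^1_1\ge\epsilon_0\|s\|_\infty$ and $|s_*|<\|s\|_\infty$.*

We fix these objects from now on. They depend only on $d$.

**Traps.** Suppose the sample indices are partitioned as $G\sqcup O$, and let $o\in\{0,1\}^O$. For $w\in[0,1]^p$, define the ideal feature $F_i(\xi,w)\in\mathbb R^N$ by
$$\langle s,F_i(\xi,w)\rangle=\psi_{s^i}(\xi)+\langle s^{i+1},w\rangle+a_i(s_G)+\langle s_O,o\rangle\qquad\text{for all }s\in\mathbb R^N. \tag{1}$$
For $0\le j\le p$, let $w^j$ be the indicator vector of $\{k:k>j\}$. Every non-decreasing $w\in[0,1]^p$ is a convex combination of the $w^j$. For such $w$,
$$\min_jS_j(s^{i+1})\le\langle s^{i+1},w\rangle\le\max_jS_j(s^{i+1}). \tag{2}$$

**Definition 1.** A *$\delta$-trap* consists of a partition $G\sqcup O$, a vector $o$ with at least $\delta^{-2}$ zeros and at least $\delta^{-2}$ ones, and three linear bijections $T_1,T_2,T_3$ of the space of affine functions on $\mathbb R^d$, such that for each $i$:

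- **(T1)** for every $\xi\in B_+\cup B_-$ there is a non-decreasing $w\in[0,1]^p$ with $\|f(T_i\xi)-F_i(\xi,w)\|_1\le\delta$;
- **(T2)** for each sign and each $0\le j\le p$ there is $\xi\in B_\pm$ with $\|f(T_i\xi)-F_i(\xi_\pm,w^j)\|_1\le\delta$.

The definition does not involve the labels.

**Lemma 3.** *Under Assumption 1, for every $\delta>0$ there is $c_2>0$ such that the following holds with probability tending to one. Every sample is the mark of two $\delta$-traps whose vectors $o,o'$ take each of the pairs of values $(0,0)$, $(1,0)$, $(1,1)$ on at least $c_2N$ indices of $O\cap O'$.*

### 6.2 Existence of Local Minimum

Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $d$. In particular, they do not depend on $\delta$, $N$, $m$ or $y$. We take $\delta=\delta(d)$ sufficiently small, work on the event of Lemma 3, and let $m\ge m_0:=|G|+3$.

Scale $y$ so that $\|y\|_\infty=1$, and choose a $\delta$-trap whose mark satisfies $|y_*|=1$. Let $U_\pm=\bigcup_iT_iB_\pm$. Call a network, of any width, *confined* if every neuron satisfies
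$$(v_l,\theta_l)\in\big([0,\infty)\times U_+\big)\cup\big((-\infty,0]\times U_-\big).$$

Let $(W_0,\beta_0)\in\mathcal L$ minimize $\|y_O-Wo-\beta\mathbf 1\|$, and put $y^\perp=y_O-W_0o-\beta_0\mathbf 1$. In each model, the fitted values $\beta_0$ and $W_0+\beta_0$ are zero or averages of numbers $\pm y_n$. Hence $|\beta_0|\le1$, $|W_0|\le2$ and $\|y^\perp\|_\infty\le2$. For a network with residual $s=t-y$, set
$$\Delta=\|s_G\|+|W-W_0|+|\beta-\beta_0|.$$

**Step 1: confined networks cannot fit the labels.** Let $\vartheta=\psi_\rho(\xi_+)-\eta/2$. By Lemma 1(a), $\psi_\rho(\xi_-)+1=\vartheta-\eta/2$. Lemma 1(b), (T1) and (2) therefore give
$$\pm\big(\langle r,f(\theta)_G\rangle-\vartheta\big)\ge\eta/4-\delta\ge\eta/8\qquad(\theta\in U_\pm).$$
Every confined network thus satisfies
$$\langle r,t_G-\beta\mathbf 1\rangle-\vartheta W\ge\eta V/8 .$$
The loss is unchanged when $y$, $v$ and $\beta$ are all negated, so it suffices to treat one of $y$ and $-y$. We may therefore assume $\langle r,y_G-\beta_0\mathbf 1\rangle-\vartheta W_0\le0$. Subtracting gives $V\le C\Delta$.

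Next, $1=|y_*|\le|s_*|+V+|\beta|$. In the first two models, $|\beta|\le V$. In the third, $y$ has mean zero and $W_0o+\beta_0\mathbf 1$ has the same sum as $y_O$. This gives $|\beta_0|\le|W_0|+|G|\delta^2$, and so $|\beta|\le V+\Delta+1/2$. In all cases,
$$1+V\le C\Delta\qquad\text{for every confined network.} \tag{3}$$

**Step 2: the best confined network.** By (T1), $t_O=Wo+\beta\mathbf 1+e$ with $\|e\|_1\le\delta V$. Put
$$g=(W-W_0)o+(\beta-\beta_0)\mathbf 1 .$$
Then $s_O=g+e-y^\perp$, $g\perp y^\perp$ and $\|g\|_\infty\le\Delta$. Expanding the square and using (3),
$$E=\|y^\perp\|^2+\|s_G\|^2+\|g\|^2+O(\delta\Delta^2). \tag{4}$$
Since $o$ has many zeros and many ones,
$$\|g\|\ge c\,\delta^{-1}\big(|W-W_0|+|\beta-\beta_0|\big). \tag{5}$$

For small $\delta$, it follows that
$$E-\|y^\perp\|^2\ge\tfrac12\big(\|s_G\|^2+\|g\|^2\big)\ge c\Delta^2 .$$
By (3), $E$ has compact sublevel sets among confined networks of width $m$. Let $\Theta$ be a minimizer among them. From now on, $s$ denotes its residual.

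A confined network with one neuron of weight $W_0$ and with $\beta=\beta_0$ has $g=0$ and loss at most $\|y^\perp\|^2+C$. Hence $\Theta$ has $\|s_G\|+\|g\|\le C$. By (5), $|W-W_0|+|\beta-\beta_0|\le C\delta$. Together with (3), this yields
$$\Delta\le C,\qquad\|s\|_\infty\le C,\qquad\|s_G\|_\infty\ge c,\qquad E(\Theta)\ge\|y^\perp\|^2+c . \tag{6}$$

**Step 3: the residual is forced.** For any confined network, the vector $(t_G-\beta\mathbf 1,W)\in\mathbb R^{|G|+1}$ is a non-negative combination of the vectors $\operatorname{sign}(v_l)\,(f(\theta_l)_G,1)$. By Carathéodory's theorem for cones, some confined network with at most $|G|+1$ neurons has the same $t_G$, $W$ and $\beta$. We call it a *compression*. By (4), compression changes the loss by $O(\delta\Delta^2)$.

Let $\varphi(\theta)=\langle s,f(\theta)\rangle$. For $\theta,\theta'\in U_+\cup U_-$ and $0<h\le1$, add weight $h$ at $\theta$ and weight $-h$ at $\theta'$ to the network $\Theta$. This preserves $W$ and $\beta$, and keeps $\Delta\le C$. By (T1), $\|f(\theta)-f(\theta')\|^2\le C$. The loss therefore changes by at most
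$$2h\big(\varphi(\theta)-\varphi(\theta')\big)+Ch^2. \tag{7}$$
If the new network is confined, its compression competes with $\Theta$. In that case,
$$2h\big(\varphi(\theta)-\varphi(\theta')\big)+Ch^2\ge-C\delta. \tag{8}$$

Taking $h=\sqrt\delta$ gives $\varphi(\theta)-\varphi(\theta')\ge-C\sqrt\delta$ for all $\theta\in U_+$ and $\theta'\in U_-$. By (T2) and (6), for each $i$ and each sign there is $\theta_i^\pm\in U_\pm$ with
$$\varphi(\theta_i^\pm)=L_i^\pm(s_G)+\langle s_O,o\rangle+O(\delta). \tag{9}$$
Thus $\min_iL_i^+(s_G)-\max_iL_i^-(s_G)\ge-C\sqrt\delta$. Since $\|s_G\|_\infty\ge c$, Lemma 2 applies to $s_G$ when $\delta$ is small.

**Step 4: no active neuron lies on a boundary.** Suppose that $v_l>0$ and $\theta_l\in T_i\,\partial B_+$. Lemma 2(a), (T1), (2) and (9) give
$$\varphi(\theta_i^+)\le\varphi(\theta_l)-c .$$
Moving weight $h\le v_l$ from $\theta_l$ to $\theta_i^+$ keeps the network confined. There is a constant $h_0\in(0,1]$ such that (7) is at most $-ch$ whenever $h\le h_0$.

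If $v_l\le h_0$, take $h=v_l$. This moves the whole neuron and gives a confined network of width $m$ with smaller loss, a contradiction. If $v_l>h_0$, take $h=h_0$. This contradicts (8) for small $\delta$.

The case $v_l<0$ is symmetric, using $\theta_i^-$. Hence every neuron with $\pm v_l>0$ lies in the interior of $U_\pm$.

**Step 5: removing the constraints.** Some $v_l$ is non-zero. Otherwise $\beta=0$, which in the third model follows from optimality and the centering of $y$. Then $s=-y$, so $|s_*|=\|s_G\|_\infty$, contrary to Lemma 2(b).

Replace the neurons of weight zero by copies of one active neuron, and share its weight equally among it and its copies. The output is unchanged, so the new configuration, still denoted $\Theta$, is also a confined minimizer. All its output weights are non-zero. By Step 4, every nearby configuration is confined. Therefore $\Theta$ is a local minimum of $E$.

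### 6.3 Sub-Optimality of the Local Minimum

Compress $\Theta$ to at most $|G|+1$ neurons. This preserves $s_G$, keeps $\|s\|_\infty\le C$, and changes the loss by $O(\delta)$.

Apply (T2) with $i=3$, the sign $+$, and $j=0,1$. We obtain $\theta,\theta'$ such that $f(\theta)-f(\theta')$ is within $2\delta$, in $\ell_1$ norm, of the coordinate vector of the first sample of cluster 1. Add these two neurons with weights $-s^1_1$ and $s^1_1$. The resulting network has at most $|G|+3\le m$ neurons, and its loss is
$$E(\Theta)-(s_1^1)^2+O(\delta).$$
By Lemma 2(b) and (6), $s^1_1\ge c$. Hence $\Theta$ is sub-optimal for small $\delta$.

It remains to bound the loss from below. Extend $o$ by zero to $\mathbb R^N$. By (6),
$$\|y-W_0o-\beta_0\mathbf 1\|^2\le\|y^\perp\|^2+4|G|\le CE(\Theta). \tag{10}$$
Carry out the construction for both traps given by Lemma 3, and let $E^*$ be the larger of the two losses. Undo any sign change made in Step 1, and use primes for the second trap. Then (10) gives
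$$\|W_0o-W_0'o'+(\beta_0-\beta_0')\mathbf 1\|^2\le CE^* .$$

The indices with $(o,o')=(0,0)$ give $c_2N(\beta_0-\beta_0')^2\le CE^*$. Those with $(o,o')=(1,0)$ give $c_2N(W_0+\beta_0-\beta_0')^2\le CE^*$. Allowing constants to depend on $c_2$ from here on, we get $NW_0^2\le CE^*$. By (10), $\|y-\beta_0\mathbf 1\|^2\le CE^*$.

In the first two models, $|\beta_0|\le|W_0|$. In the third, $\|y\|\le\|y-\beta_0\mathbf 1\|$. In every case $\|y\|^2\le CE^*$, which proves Theorem 1. ∎

## 7 Conclusion

On a large random sample in dimension at least two, every non-trivial label vector gives a wide sigmoid or tanh network a sub-optimal local minimum. The inputs alone force this, so no assumption on the labels can restore the claim of [2]. It remains to decide whether good labels exist when $d=1$, and how fast $N$ must grow with $d$ for them to disappear.

## Appendix A. Proof of Lemma 1

Let $\Gamma(z)=\sigma(\sqrt2z)-\sigma(z)$, and call $\Gamma(z)$ the *level* of $z$. We have $\Gamma(0)=0$ and $\Gamma'(0)>0$. As $z\to\infty$, $\Gamma(z)\sim e^{-z}$ and $\Gamma'(z)\sim-e^{-z}$. So for some $\bar\ell\in(0,1)$, the function $\Gamma$ has two analytic inverse branches:

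- $z_L$ on $(-\bar\ell,\bar\ell)$, with $z_L(0)=0$;
- $z_R$ on $(0,\bar\ell)$, with $z_R(\ell)\to\infty$ as $\ell\to0$.

Let $J(z)\in\mathbb R^{10}$ list the gradients and Hessians of $(\tau,\zeta)\mapsto\sigma(\tau z+\zeta)$ at $(\sqrt2,0)$ and at $(1,0)$. Its entries are $z^j\sigma'(\tau z)$ for $j=0,1$ and $z^j\sigma''(\tau z)$ for $j=0,1,2$, where $\tau\in\{\sqrt2,1\}$. Put
$$K(\ell)=J(z_L(\ell))-J(z_R(\ell)).$$

### A.1 Pairs of Equal Level Realize Any Derivatives

We claim that for every non-empty open interval $I\subset(0,\bar\ell)$, each vector of $\mathbb R^{10}$ is a finite sum of vectors $\pm K(\ell)$ with $\ell\in I$.

It suffices to show that $K'(I)$ spans $\mathbb R^{10}$. In that case the map $(\ell_1,\dots,\ell_{10})\mapsto\sum_jK(\ell_j)$ has an invertible derivative somewhere. The additive group generated by $K(I)$ then has an interior point, and so equals $\mathbb R^{10}$.

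Suppose that $\langle b,K'\rangle=0$ on $I$, and let $Q=\langle b,J\rangle$. By analyticity, $\langle b,K\rangle$ is constant on $(0,\bar\ell)$. Hence
$$Q(z)=H(\Gamma(z))\quad\text{for all large }z,$$
where $H=Q\circ z_L-\text{const}$ is analytic at $0$. Letting $z\to\infty$ shows $H(0)=0$.

Expand both sides as $z\to\infty$ in the functions $z^je^{-(k+k'\sqrt2)z}$, with non-negative integers $j,k,k'$. The exponents $k+k'\sqrt2$ are distinct, and only finitely many lie below any bound. The coefficients of such an expansion are therefore unique. Neither $Q$ nor
$$\Gamma(z)=\sum_{k\ge1}(-1)^{k-1}\big(e^{-kz}-e^{-k\sqrt2z}\big)$$
has a term with $k,k'\ge1$.

Suppose that $H(\ell)=H_1\ell+H_k\ell^k+O(\ell^{k+1})$ with $k\ge2$ and $H_k\ne0$. Then $H(\Gamma(z))$ contains $e^{-(k-1+\sqrt2)z}$ with coefficient $-kH_k\ne0$, which is impossible. Thus $H$ is linear and $Q=H_1\Gamma$.

Collecting the integer exponents gives
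$$P_1(z)\sigma'(z)+P_2(z)\sigma''(z)=H_1(1-\sigma(z)),$$
where the coefficients of the polynomials $P_1,P_2$ are the five entries of $b$ belonging to $\tau=1$. This identity extends to $\mathbb R$ by analyticity, and $z\to-\infty$ gives $H_1=0$. Dividing by $\sigma'$ leaves $P_1+P_2(1-2\sigma)=0$. Since $\sigma$ is not rational, $P_1=P_2=0$. As $Q=0$, the same argument applies to $\tau=\sqrt2$. Hence $b=0$, which proves the claim.

### A.2 Building the Cluster

Choose $\ell_+\in(0,\bar\ell)$ and an integer $n\ge d$ so large that $\ell_-=\ell_+-(1-\ell_+)/n$ is positive. Start with $2n+1$ entries on the branch $z_L$, with levels
$$\ell_+,\ \ell_-,\ \ell_+,\ \dots,\ \ell_-,\ \ell_+$$
and signs $+,-,\dots,-,+$. The signed sum of their levels is $1$. Cut this sequence into $d$ consecutive blocks, each containing an entry of level $\ell_-$.

A *pair* of level $\ell\in(\ell_-,\ell_+)$ is a positive entry followed by a negative entry, one at $z_L(\ell)$ and the other at $z_R(\ell)$. It contributes $0$ to the signed sum of levels. It contributes $\pm K(\ell)$, with a sign of our choice, to the signed sum of $J$.

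In each block, insert finitely many pairs directly after one entry of level $\ell_-$, in non-decreasing order of level. By A.1 we can choose them so that, for each block, the function
$$(\tau,\zeta)\mapsto\sum_{k\in\text{block}}\rho_k\,\sigma(\tau z_k+\zeta)$$
has zero gradient at $(\sqrt2,0)$ and $(1,0)$, with Hessians $I_2$ and $-I_2$ respectively. The full sequence has odd length $p$ and sign vector $\rho$. It satisfies $(-1)^j(\gamma_{j+1}-\gamma_j)\ge0$ and $\langle\gamma,\rho\rangle=1$.

Choose affinely independent $Y_1,\dots,Y_d\in\mathbb R^{d-1}$ with increasing first coordinates. Give all entries of block $j$ the coordinates $(\lambda,\omega)=Y_j$. Then $\psi_\rho$ has zero gradient at $\xi_\pm$, and its Hessian there is the quadratic form
$$\pm\sum_{j=1}^d\Big[\dot\tau^2+\big(\dot\zeta+\langle(\dot\kappa,\dot\nu),Y_j\rangle\big)^2\Big].$$
This form is definite by affine independence. Hence, on sufficiently small balls $B_\pm$,
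$$\pm\big(\psi_\rho(\xi)-\psi_\rho(\xi_\pm)\big)\ge c\|\xi-\xi_\pm\|^2 .$$

Finally, we make the inequalities strict. Let $P$ be the number of inserted pairs. Moving each $z_k$ along its own branch, make three changes:

1. In each pair, raise the level of the positive entry by $\mu$ and lower that of the negative entry by $\mu$.
2. Add $\eta-2P\mu$ to the level of the last entry of the sequence.
3. Add $k\mu$ to $\lambda_k$ for every $k$.

For small $\mu$, the $\lambda_k$ are strictly increasing and (a) holds. Each point has moved by $O(\mu)$, so $\psi_\rho$ has changed by $O(\mu)$ in $C^1(B_\pm)$. Therefore
$$\pm\big(\psi_\rho(\xi)-\psi_\rho(\xi_\pm)\big)\ge c\|\xi-\xi_\pm\|^2-C\mu\|\xi-\xi_\pm\|\quad\text{on }B_\pm,$$
which implies (b). ∎

## Appendix B. Proof of Lemma 2

Let $M_i=\max_jS_j(s^i)-\min_jS_j(s^i)$ and $b_j=\gamma_{j+1}-\gamma_j$. Summation by parts gives
$$\langle\gamma,s^i\rangle=\sum_{j=0}^pb_jS_j(s^i).$$
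The $b_j$ sum to zero. Applying the same identity to $\rho$ shows that those with even $j$ sum to $1+\eta$. By Lemma 1(a),
$$\langle\gamma,s^i\rangle=(1+\eta)M_i-D_i,$$
where, writing $S_j=S_j(s^i)$,
$$D_i=\sum_{j\text{ even}}|b_j|\big(\max_kS_k-S_j\big)+\sum_{j\text{ odd}}|b_j|\big(S_j-\min_kS_k\big).$$
Since $s^i_k=S_{k-1}-S_k$ and $|b_j|\ge\mu$,
$$D_i\ge\mu\,\|s^i-M_i\rho\|_\infty. \tag{11}$$

First assume the exact inequality $\min_iL_i^+(s)\ge\max_iL_i^-(s)$. Since $L_i^+-L_i^-=\langle\gamma,s^i\rangle-M_{i+1}$, we obtain
$$M_{i+1}+D_i\le(1+\eta)M_i,\qquad i=1,2,3 .$$
Let $M=\max_iM_i$. These inequalities give $M_i\ge(1+\eta)^{-2}M$, and their sum gives $D_i\le3\eta M$. As $\eta/\mu=\sqrt\mu$, (11) yields
$$s^i=M\rho+O(\sqrt\mu\,M).$$
The implied constants in this appendix depend only on $p$, which does not depend on $\mu$.

Using $\psi_\rho(\xi_-)+1=\psi_\rho(\xi_+)-\eta$, we get, for both signs,
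$$L_i^\pm(s)=M\psi_\rho(\xi_+)+a_i(s)+O(\sqrt\mu\,M).$$
The assumed inequality now forces $|a_i(s)-a_j(s)|=O(\sqrt\mu\,M)$ for all $i,j$. Since $a_2=0$, this gives $s_*=O(\sqrt\mu\,M)$ and $s_\circ=-M+O(\sqrt\mu\,M)$. Thus
$$s=Mr+O(\sqrt\mu\,M),$$
and $M>0$ because $s\ne0$.

Fix $\mu$ sufficiently small, with $C_1\mu^2\le\eta/4$. By Lemma 1(b), every such $s$ satisfies
$$\min_{\xi\in\partial B_\pm}\pm\big(\psi_{s^i}(\xi)-\psi_{s^i}(\xi_\pm)\big)>0,\qquad s_1^1>0,\qquad|s_*|<\|s\|_\infty. \tag{12}$$

Suppose that no $\epsilon_0$ works. Take counter-examples with $\|s\|_\infty=1$ and $\epsilon_0\to0$. A limit point satisfies the exact inequality but violates (12), a contradiction. ∎

## Appendix C. Proof of Lemma 3

### C.1 A Model Configuration

Use coordinates $(u,h,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and let
$$A_1=h+u,\qquad A_2=h-u,\qquad A_3=h+2u-3 .$$
For small $\epsilon>0$, define the $k$-th point of cluster $i$ by
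$$A_{i-1}=\epsilon^2\lambda_k,\qquad A_i=\epsilon^3z_k,\qquad\omega=\omega_k .$$
In the $(u,h)$-plane, clusters 1, 2 and 3 are within $O(\epsilon^2)$ of $(3,-3)$, $(0,0)$ and $(1,1)$ respectively. Put the center at $(1,0,0)$ and the mark at $(u_*,0,0)$, where $u_*\ge5$ is arbitrary. Define the linear bijections
$$T_i\xi=\tau\epsilon^{-3}A_i+\zeta+\kappa\epsilon^{-2}A_{i-1}+\langle\nu,\omega\rangle .$$
On $B_+\cup B_-$ we have $\tau\ge1/2$. The following estimates are uniform on these balls.

**On cluster $i$.** Here $T_i\xi$ takes exactly the values $\xi(q_k)$.

**On cluster $i+1$.** Here $A_{i-1}=d_i+O(\epsilon^2)$ for a constant $d_i\ne0$. The value of $T_i\xi$ at the $k$-th point is
$$\tau\lambda_k/\epsilon+\kappa d_i/\epsilon^2+O(1),$$
which is strictly increasing in $k$ for small $\epsilon$.

Given $j$, choose $\bar\lambda\in(\lambda_j,\lambda_{j+1})$, with $\lambda_0=-\infty$ and $\lambda_{p+1}=\infty$. Modify $\xi_\pm$ by setting $\kappa=-\epsilon\tau\bar\lambda/d_i$. This moves it by $O(\epsilon)$, and the values become $\tau(\lambda_k-\bar\lambda)/\epsilon+O(1)$. Their sigmoids tend to $w^j$ as $\epsilon\to0$.

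**On the remaining points of $G$.** On cluster $i+2$ and at the center, $A_i$ is bounded away from zero. It is positive for $i=1$ and negative for $i=2,3$. At the mark,
$$(A_1,A_2,A_3)=(u_*,\,-u_*,\,2u_*-3).$$
At all these points the term $\tau\epsilon^{-3}A_i$ dominates, uniformly in $u_*$. So $\sigma(T_i\xi)$ tends to the corresponding coefficient, $0$ or $1$, of the linear form $a_i$.

We can therefore fix $\epsilon$ so that (T1) and (T2) hold on the coordinates in $G$ with error at most $\delta/4$, for all $u_*\ge5$. By compactness of $B_\pm$, they still hold with error $\delta/2$ when the $3p+1$ unmarked points move within small disjoint open boxes $Q_1,\dots,Q_{3p+1}\subset\{|u|<4\}$.

We also take $\epsilon$ so small that the coefficient of $h$ in every $T_i\xi$ is at least $1$. Then, at every point with $h\ne0$,
$$\operatorname{sign}(h)\,T_i\xi\ge|h|-C(1+|u|+\|\omega\|). \tag{13}$$
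In this appendix, constants may depend on $\delta$ and $\pi$.

### C.2 Finding the Configuration Through Every Sample

Traps are preserved by invertible affine changes of the inputs. We may thus assume that $\pi\ge c$ on the ball $B(0,R_0)$, where $R_0$ is $12$ plus the supremum of $\|\omega\|$ over the boxes.

With probability tending to one, both of the following hold:

- All samples lie in $B(0,R)$, where $R=C\log N$.
- Every ball of radius $1/10$ inside $B(0,R_0)$ contains at least $c_2N$ samples.

The first follows from Assumption 1(a). The second is the law of large numbers for the cells of a fixed fine grid.

Condition on one sample being $x$, with $0<\|x\|\le R$. We show that the search below fails with probability $o(1/N)$, uniformly in $x$. A union bound over the samples then completes the proof.

**Candidate slabs.** Choose orthonormal coordinates $(u,h',\omega)$ with origin at $-5x/\|x\|$, in which $x=(u_*,0,0)$ and $u_*=\|x\|+5$. Let
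$$\alpha=\frac1{N\log^{d+3}N},\qquad\alpha'=\alpha\log^2N .$$
For $b\in[-1,1]$, put
$$h=\frac{h'-b(1-u/u_*)}{\alpha}.$$
Then $(u,h,\omega)$ is an affine coordinate system in which $x=(u_*,0,0)$. Place the boxes of C.1 in these coordinates. They lie in $B(0,R_0)$, and each has probability at least $c\alpha$. For large $N$ they are contained in the slab
$$\Sigma_b=B(0,R)\cap\{|h|\le\log^2N\},$$
whose probability is at most $C\alpha'R^{d-1}=o(1/N)$.

Say that $b$ *succeeds* if each box contains exactly one of the other $N-1$ samples, and $\Sigma_b$ contains no more of them. In that case, let $G$ consist of these samples and $x$, and let $o$ indicate $h>0$ on the remaining samples.

Those remaining samples have $|h|>\log^2N$ and $|u|+\|\omega\|=O(\log N)$. By (13), their total contribution to the errors in (T1) and (T2) is at most
$$Ne^{-\frac12\log^2N}\le\delta/2$$
for large $N$. So a successful $b$ satisfies (T1) and (T2).

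We try three families of values of $b$. Each consists of $n_0=\lfloor N^{1/10}\rfloor$ equally spaced points in one of the intervals
$$[-1,-\tfrac35],\qquad[-\tfrac15,\tfrac15],\qquad[\tfrac35,1].$$

**Overlaps.** If a point lies in $\Sigma_b\cap\Sigma_{b'}$ and $|b-b'|\ge\iota$, then
$$|u-u_*|\le2\alpha'u_*/\iota,\qquad|h'|\le4\alpha'/\iota .$$
The set of all such points has probability at most $C\alpha'^2R^{d-1}\iota^{-2}=o(N^{-2})\,\iota^{-2}$.

Let $Z$ be the set of points lying in two candidate slabs. Taking $\iota=c/n_0$ shows that $Z$ has probability $o(N^{-1.8})$. It also shows that $u\ge5-o(1)$ on $Z$, so $Z$ misses all the boxes. Taking $\iota=2/5$ bounds the overlap between different families. Except with probability $o(1/N)$, we conclude that:

- at most one of the other samples lies in $Z$;
- none of them lies in slabs from two different families.

**Successes.** Say that $b$ *almost succeeds* if it succeeds with $\Sigma_b\setminus Z$ in place of $\Sigma_b$. The sets $\Sigma_b\setminus Z$ are disjoint. If the number of other samples is made Poisson with mean $N-1$, these events become independent. Each has probability at least
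$$\big(c(N-1)\alpha\big)^{3p+1}e^{-o(1)}\ge(\log N)^{-C}.$$
Some family has no almost successful value with probability at most $3\exp(-n_0(\log N)^{-C})$. The Poisson variable equals $N-1$ with probability at least $c/\sqrt N$. In the original model, the failure probability is therefore still $o(1/N)$.

Choose an almost successful value from each family. The sample in $Z$, if there is one, can spoil at most one of the three. Hence two values $b<b'$ succeed, with $b'-b\ge2/5$.

Finally, consider the balls of radius $1/10$ centered at $(u,h',\omega)=(0,h',0)$ for $h'=-2$, $(b+b')/2$ and $2$. They lie in $B(0,R_0)$ and, for large $N$, avoid both slabs. On them $(o,o')$ equals $(0,0)$, $(1,0)$ and $(1,1)$ respectively. Each contains at least $c_2N\ge\delta^{-2}$ samples. Thus $b$ and $b'$ give the two required traps. ∎
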